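\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\bV}{\mathbf{V}}
\newcommand{\tvu}{\mathbf{u}}
\newcommand{\Ptime}{\textsf{P}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\coNP}{\textsf{coNP}}
\newcommand{\Sp}{\Sigma^p_2}
\newcommand{\Pp}{\Pi^p_3}
\newcommand{\med}{\operatorname{med}}

\title{Classifying Flat Weighted Abstract Dialectical Frameworks:\\
Models over Finite Taylor Algebras, Reasoning over Finite Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
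Weighted abstract dialectical frameworks (wADFs) leave the choice of acceptance degrees and connectives to the user. We study the effect of this choice for finite valuation structures, with constants allowed in formulas and with the flat information ordering. Suppose that some formula defines a Taylor operation; any idempotent and commutative connective is one. We show that either every wADF has a model, or existence of models reduces to linear equations, or it is \NP-complete. The first case holds exactly if every wADF with a single statement has a model, and exactly if preferred interpretations and models always coincide. This solves the propositional Gupta--Belnap fixed-point problem for finite Taylor structures with constants. For structures with lattice operations and arbitrary further connectives, we also classify admissibility checking, credulous reasoning, skeptical reasoning and existence of stable models. Credulous reasoning is in \Ptime, \NP-complete or $\Sp$-complete, and skeptical reasoning is in \Ptime, \coNP-complete or $\Pp$-complete. All cases can be recognized from the truth tables.
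\end{abstract}

\section{Introduction}

Abstract argumentation evaluates arguments by the way they depend on each other. In Dung's frameworks \cite{Dung} the only dependency is attack. Abstract dialectical frameworks (ADFs) \cite{BW,BESWW} attach a propositional acceptance condition to each statement. The weighted ADFs (wADFs) of Brewka, P\"uhrer, Strass, Wallner and Woltran \cite{wADF} go one step further: the conditions may be written in any multi-valued logic.

This freedom raises the question of what the choice of logic does. For a fixed finite valuation structure, Brewka et al.\ prove four upper bounds. Admissibility can be checked in \coNP, credulous reasoning and existence of stable models are in $\Sp$, and skeptical preferred reasoning is in $\Pp$. They note that the bounds are attained by classical logic, and that lower bounds in general depend on the structure chosen. An even more basic question is whether a wADF has a model at all. The classical liar, a statement $s$ with condition $\neg s$, has none. In Kleene's three-valued logic every wADF has one, for the reason given by Kripke \cite{Kripke}. Gupta and Belnap \cite{GB} asked which logics share this property.

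The aim of this paper is to answer these questions for broad classes of finite logics. Constants for all degrees are allowed in formulas, as in \cite{wADF}. We assume that some formula defines a \emph{Taylor operation}. It suffices to have an idempotent and commutative conjunction, a majority connective or a group operation. The remaining connectives are arbitrary. For the flat information ordering, which is the one used by standard ADFs, we obtain three results.
\begin{enumerate}
\item If every wADF with one statement has a model, then every wADF has a model, and its preferred interpretations are exactly its models (Theorem~\ref{thm:liar}). Without the Taylor assumption this fails.
\item Existence of models is trivial, solvable by linear algebra, or \NP-complete. One quotient of the valuation structure decides which case applies (Theorem~\ref{thm:models}).
\item If the connectives include the operations of a lattice, then each of the four problems of \cite{wADF} is in \Ptime{} or complete for a level of the polynomial hierarchy, and we determine which (Theorem~\ref{thm:table}).
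\end{enumerate}
For example, take $m\geq2$ equally spaced degrees in the unit interval with the connectives $\min$, $\max$ and $1-x$. Skeptical preferred reasoning is $\Pp$-complete if $m$ is even and \coNP-complete if $m$ is odd.

Section~\ref{sec:background} provides the background. Section~\ref{sec:general} proves a general fixpoint theorem, which also applies to orderings that are not flat. Section~\ref{sec:latin} identifies the obstruction to models, and Section~\ref{sec:lattice} treats structures with conjunction and disjunction. The complexity results follow in Section~\ref{sec:complexity}. We close with related work in Section~\ref{sec:related}.

\section{Background}\label{sec:background}

A \emph{valuation structure} $\bV$ consists of a finite set $V$ with $|V|\geq2$ and finitely many connectives $V^k\to V$. Formulas are built from atoms, connectives and constants for the elements of $V$. A \emph{polynomial} is a function defined by a formula, and a \emph{polynomial map} $V^m\to V^n$ is a tuple of polynomials. A \emph{liar} is a unary polynomial without a fixpoint.

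A wADF $D$ over $\bV$ has a finite set $S$ of statements and a formula $\varphi_s$ over $S$ for each $s\in S$. With $n=|S|$, these formulas define a polynomial map $F_D:V^n\to V^n$. The semantics refer to an information ordering $\leq_i$ on $V\cup\{\tvu\}$, in which $\tvu$ is least and non-empty sets have greatest lower bounds. For an interpretation $v:S\to V\cup\{\tvu\}$, let $[v]_c$ be the set of its \emph{completions}, the maps $w:S\to V$ with $v\leq_i w$. Then $\Gamma_D(v)(s)$ is the greatest lower bound of $\{w(\varphi_s)\mid w\in[v]_c\}$.

The interpretation $v$ is \emph{admissible} if $v\leq_i\Gamma_D(v)$, that is, if $F_D$ maps $[v]_c$ into itself. It is \emph{preferred} if it is maximal admissible, \emph{grounded} if it is the least fixpoint of $\Gamma_D$, and a \emph{model} if it is a fixpoint of $\Gamma_D$ that avoids $\tvu$. For $W\subseteq V$ and a model $v$, the \emph{reduct} arises by deleting the statements with $v(s)\in W$ and substituting their values in the remaining formulas. The model is \emph{$W$-stable} if it agrees with the grounded interpretation of the reduct on the remaining statements.

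Except in Corollary~\ref{cor:order}, the ordering is \emph{flat}: distinct elements of $V$ are incomparable. The models of $D$ are then the fixpoints of $F_D$.

\paragraph{Algebraic notions.}
A function $t:A^k\to A$ is \emph{idempotent} if $t(x,\dots,x)=x$. It is \emph{Taylor} if it is idempotent and, for each position $i$, satisfies an identity $t(u_1,\dots,u_k)=t(u'_1,\dots,u'_k)$ in two variables in which $u_i$ and $u'_i$ are different variables. We call $\bV$ Taylor if it has a Taylor polynomial. A \emph{mean} is an idempotent function of arity at least $2$ that is invariant under cyclic shifts of its arguments. A binary function is \emph{Latin} if fixing either argument always gives a permutation. A \emph{Mal'cev} function satisfies $m(x,y,y)=x=m(y,y,x)$. A reflexive binary relation preserved by a Mal'cev function is an equivalence relation.

Let $X\subseteq V^n$. An \emph{operation of $X$} is a function $X^k\to X$ that is the restriction of a polynomial map. The operations of $X$ form a clone, that is, they include the projections and are closed under composition. They also include all constants. A \emph{retraction} is a unary operation $e$ with $e\circ e=e$, and its range is a \emph{retract}. By finiteness, every unary operation $g$ has a power $g^\omega$ that is a retraction, and the inverse of a bijective unary operation is an operation.

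A \emph{congruence} of $X$ is an equivalence relation $\theta$ preserved by all operations of $X$. The \emph{quotient} $X/\theta$ carries the induced operations. It is \emph{full} if every function on it is induced. It is \emph{affine} if it has an abelian group structure for which every induced operation has the form $r_1x_1+\dots+r_kx_k+a$, with endomorphisms $r_j$. We call a quotient \emph{rich} if it has at least two elements and is full or affine.

We use three results from universal algebra.

\begin{fact}[Barto and Kozik \cite{BK}]\label{f:cyclic}
The clone generated by a Taylor function on a finite set $A$ contains a mean of every prime arity greater than $|A|$.
\end{fact}

The \emph{center} of a relation $R\subseteq A^h$ is the set $\{a\mid\{a\}\times A^{h-1}\subseteq R\}$.

\begin{fact}[Rosenberg \cite{Rosenberg}; see \cite{Lau}]\label{f:ros}
Let a clone on a finite set $A$, $|A|\geq2$, contain all constants and be neither full nor affine. Then it preserves one of the following:
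\begin{enumerate}
\item an equivalence relation other than equality and $A^2$;
\item a relation of arity at least $2$ that contains all constant tuples and whose center is a non-empty proper subset of $A$;
\item a relation $\{(a_1,\dots,a_h)\mid$ for no $j$ are $\pi_j(a_1),\dots,\pi_j(a_h)$ pairwise distinct$\}$, where $h\geq3$, $l\geq1$ and $(\pi_1,\dots,\pi_l):A\to\{1,\dots,h\}^l$ is onto.
\end{enumerate}
\end{fact}

The second item combines Rosenberg's bounded orders and central relations. The third cannot occur if the clone contains a mean $\mu$. Indeed, choose $b_i$ with $\pi_1(b_i)=i$. Then $(i_1,\dots,i_k)\mapsto\pi_1\mu(b_{i_1},\dots,b_{i_k})$ is a mean on $\{1,\dots,h\}$ that preserves the $h$-ary relation ``not pairwise distinct''. But by Jablonskii's lemma \cite{Lau}, a surjective function preserving this relation depends on only one argument.

\begin{fact}[Larose and Z\'adori \cite{LZ}, based on \cite{BJK}]\label{f:lz}
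If no Taylor function commutes with all polynomials of a finite algebra with finitely many basic operations, then solvability of systems of polynomial equations over this algebra is \NP-complete.
\end{fact}

\section{The General Fixpoint Theorem}\label{sec:general}

In this section we trace the absence of a fixpoint back to a single statement. We begin with some elementary observations.

\begin{lemma}\label{l:basic}
\begin{enumerate}
\item Let $e$ be a retraction of $X$. If $X$ has a mean, then so does $e(X)$. If $X/\theta$ is rich and $e$ is not constant on it, then $\theta$ restricts to a congruence of $e(X)$ with rich quotient.
\item Let $\mu$ be a $k$-ary mean that is affine on a finite abelian group $G$. Then $k$ is coprime to $|G|$, and the clone generated by $\mu$ contains $x-y+z$.
\item If $X$ has a mean, then each rich quotient of $X$ has a Mal'cev operation, a Latin operation and a unary operation without a fixpoint.
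\end{enumerate}
\end{lemma}
\begin{proof}
(1) An operation $f$ of $X$ gives the operation $e\circ f$ of $e(X)$, and means give means. Conversely, an operation $f$ of $e(X)$ extends to the operation $f(ex_1,\dots,ex_k)$ of $X$. So $\theta$ restricts to a congruence, and the quotient is the image of $X/\theta$ under $e$. Fullness passes to this image. In the affine case the image is a coset, and its operations are restrictions of affine maps.

(2) Idempotence and cyclic symmetry give $\mu=r(x_1+\dots+x_k)$ with $kr=1$. So $k$ is invertible on $G$ and $\mu$ is the average. Composing $\mu$ with itself gives the average of $k^j$ arguments. Choose $k^j\geq3$ with $k^j\equiv1\pmod{|G|}$ and evaluate at $(x,y,\dots,y,z)$.

(3) This is clear for full quotients. For affine ones, use (2) and constants to get $x-y+z$, $x+z$ and a non-zero translation.
\end{proof}

The next notion is a common weakening of being a retract and being absorbing in the sense of \cite{BK}.

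\begin{definition}
A set $Z\subseteq X$ \emph{attracts} $X$ if all $a,b\in Z$ are joined by a path whose edges have the form $\{p(a),p(b)\}$, where $p$ ranges over the unary operations of $X$ with $p(X)\subseteq Z$.
\end{definition}

\begin{lemma}\label{l:attract}
Attraction is transitive, and every retract of $X$ attracts $X$. A set $Z\subseteq X$ also attracts $X$ if some idempotent operation $t$ of $X$ takes a value in $Z$ whenever at most one argument lies outside $Z$.
\end{lemma}
\begin{proof}
Let $Z'$ attract $Z$, let $Z$ attract $X$, and let $a,b\in Z'$. Take a path from $a$ to $b$ with edges $\{pa,pb\}$, where $p:X\to Z$. Its image under an operation $p':Z\to Z'$ joins $p'a$ to $p'b$ by edges $\{p'pa,p'pb\}$. Replacing each edge $\{p'a,p'b\}$ in this way proves transitivity. For a retract, use the retraction. For the last claim, use the operations $x\mapsto t(b,\dots,b,x,a,\dots,a)$.
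\end{proof}

\begin{lemma}\label{l:key}
Let $X\neq\emptyset$ have a mean and a unary operation $F$ without a fixpoint. Then some $Z\subseteq X$ attracts $X$, has a mean, and has a maximal proper congruence with rich quotient.
\end{lemma}
\begin{proof}
Choose a minimal non-empty $Z\subseteq X$ that attracts $X$, has a mean $\mu$ and satisfies $F(Z)\subseteq Z$. Then $|Z|\geq2$. The retract $F^\omega(Z)$ has the same three properties, so $F$ permutes $Z$.

For an idempotent operation $t$ of $Z$, write $a\to_t b$ if, for every position $i$, some tuple over $Z$ with $a$ in position $i$ is mapped to $b$ by $t$. This relation is reflexive. Let $t*t'$ be the result of substituting copies of $t'$, on disjoint sets of variables, for the arguments of $t$. As $t'$ is idempotent, $a\to_{t'}b\to_t c$ implies $a\to_{t*t'}c$. Hence there is one $t$ whose relation contains all the others, and this relation is transitive. We denote it by $\to$.

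We claim that $a\to b$ for all $a,b\in Z$. By cyclic symmetry, $a_i\to\mu(a_1,\dots,a_k)$ for every $i$. So any two elements have a common successor, and
\[
T=\{b\in Z\mid a\to b\text{ for all }a\in Z\}
\]
is non-empty. Moreover, $\mu$ takes a value in $T$ as soon as one argument lies in $T$. Thus $T$ has a mean and attracts $Z$. The conjugate $F(t(F^{-1}x_1,F^{-1}x_2,\dots))$ is again an idempotent operation, so $a\to b$ implies $Fa\to Fb$. Therefore $F(T)\subseteq T$. Minimality gives $T=Z$, as claimed.

Let $\theta$ be a maximal proper congruence of $Z$, and suppose that $Z/\theta$ is not rich. In Fact~\ref{f:ros}, maximality excludes the first item and the mean excludes the third. Taking the preimage of the relation in the second item, we get $R\subseteq Z^h$ that is preserved by all operations of $Z$, contains the constant tuples, and has a non-empty center $C\neq Z$. The set $C$ is closed under $F$ because $F$ is onto, and under $\mu$ because $\mu$ is idempotent.

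Let $\bar a$ be a tuple of arguments for $t$ whose entries lie in $C$, except possibly $a_i$. Given $b_2,\dots,b_h\in Z$, the claim provides tuples $\bar y^2,\dots,\bar y^h$ with $y^j_i=a_i$ and $t(\bar y^j)=b_j$. Each tuple $(a_l,y^2_l,\dots,y^h_l)$ is in $R$, since it is constant for $l=i$ and begins in $C$ otherwise. Hence $(t(\bar a),b_2,\dots,b_h)\in R$, and so $t(\bar a)\in C$. By Lemma~\ref{l:attract}, $C$ attracts $X$. This contradicts the minimality of $Z$.
\end{proof}

If $X$ is a product, a rich quotient is already visible in one coordinate.

\begin{lemma}\label{l:proj}
Let $X=B_1\times\dots\times B_n\subseteq V^n$ be non-empty and have a mean and a unary operation without a fixpoint. Then there are a coordinate projection $q:V^n\to V$ and a polynomial map $\iota:V\to V^n$ such that $e=\iota\circ q$ is a retraction of $V^n$, $e(X)\subseteq X$, and $e(X)$ has a rich quotient.
\end{lemma}
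\begin{proof}
Take $Z$ and $\theta$ from Lemma~\ref{l:key}, and $a,b\in Z$ in different classes. By attraction, some operation $p$ with $p(X)\subseteq Z$ sends $a$ and $b$ to different classes. Change $a$ into $b$ one coordinate at a time. All intermediate tuples are in $X$, and at some coordinate $i$ the class of the $p$-value changes. Freezing the other coordinates gives a polynomial map $p':V\to V^n$ such that $p'(B_i)\subseteq Z$ and $p'(a_i)$, $p'(b_i)$ lie in different classes.

Consider the pairs $(hp'(a_i),hp'(b_i))$ modulo $\theta$, where $h$ ranges over the unary operations of $Z$. They form a reflexive relation on $Z/\theta$ that is preserved by all operations. Since there is a Mal'cev operation, it is an equivalence relation. It is not equality, so it contains all pairs by the maximality of $\theta$. We can thus choose $h$ with $hp'(a_i)\mathrel\theta a$ and $hp'(b_i)\mathrel\theta b$.

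Extend $h$ to a polynomial map on $V^n$, let $q$ be the $i$-th projection, and put $e=(hp'q)^\omega$. Then $e$ factors through $q$, maps $X$ into $Z$, and fixes the classes of $a$ and $b$. So $e(X)=e(Z)$ has a rich quotient by Lemma~\ref{l:basic}(1).
\end{proof}

\begin{theorem}\label{thm:box}
Let $B_1,\dots,B_n\subseteq V$ be non-empty and closed under a common Taylor polynomial. If every unary operation of every $B_i$ has a fixpoint, then so does every unary operation of $X=B_1\times\dots\times B_n$.
\end{theorem}
\begin{proof}
By Fact~\ref{f:cyclic}, $X$ has a mean, acting coordinatewise. Suppose the conclusion fails, and take $e=\iota q$ from Lemma~\ref{l:proj}, with $q$ the $i$-th projection. By Lemma~\ref{l:basic}, the set $e(X)=\iota(B_i)$ has a unary operation $f$ without a fixpoint. The map $qf\iota$ is an operation of $B_i$, so it has a fixpoint $y$. Then $\iota(y)=ef\iota(y)=f\iota(y)$, a contradiction.
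\end{proof}

Applied to the sets $[v]_c$, the theorem gives the following.

\begin{corollary}\label{cor:order}
Let $\leq_i$ be any information ordering whose sets $\{b\in V\mid a\leq_i b\}$ are closed under a common Taylor polynomial. Suppose that in wADFs $D$ with one statement, every admissible interpretation has a completion fixed by $F_D$. Then this holds in all wADFs.
\end{corollary}

For the flat ordering we obtain our first main result.

\begin{theorem}\label{thm:liar}
For a Taylor structure $\bV$ with the flat ordering, the following are equivalent.
\begin{enumerate}
\item $\bV$ has no liar.
\item Every wADF over $\bV$ has a model.
\item In every wADF over $\bV$, the preferred interpretations are exactly the models.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (1) and let $v$ be admissible. Each factor of $[v]_c$ is $V$ or a singleton, so $v$ extends to a model by Theorem~\ref{thm:box}. Models are admissible and $\leq_i$-maximal, which gives (3). Preferred interpretations always exist, so (3) implies (2). A liar defines a wADF without a model, so (2) implies (1).
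\end{proof}

By compactness, (2) extends to infinitely many statements, each with a finite formula. This is the propositional form of the Gupta--Belnap fixed-point property \cite{MF}. The Taylor assumption cannot be dropped.

\begin{example}
Let $V=\{1,2,3\}\times\mathbb Z_2$. For each transposition $\sigma$ of $\{1,2,3\}$, take the connective
\[
f_\sigma((i,a),(j,b))=(i,\,a+[i\neq\sigma(j)]),
\]
where $[\cdot]$ is $1$ if the condition holds and $0$ otherwise. By induction, a unary polynomial maps $(i,a)$ either to $(i_0,\chi(i))$ with $i_0$ fixed, or to $(i,a+\chi(i))$ with $\chi(1)+\chi(2)+\chi(3)=0$. In the first case it fixes $(i_0,\chi(i_0))$. In the second case $\chi$ vanishes somewhere, which again gives a fixpoint. So there is no liar. Now let $\sigma\neq\tau$, $\varphi_x=f_\sigma(x,y)$ and $\varphi_y=f_\tau(y,x)$. A model would give a fixpoint of the $3$-cycle $\sigma\tau$, so there is none.\hfill$\diamond$
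\end{example}

\section{Latin Retracts}\label{sec:latin}

We now turn to structures that have a liar, and ask which part of the structure decides whether a given wADF has a model.

\begin{definition}
A \emph{Latin retract} is a retract of $V$ that has at least two elements and a Latin operation. We write $a\mathrel\rho b$ if $p(a)=p(b)$ for every unary polynomial $p$ whose range lies in a Latin retract.
\end{definition}

The equivalence $\rho$ is preserved by unary polynomials, so it is a congruence. It separates the elements of each Latin retract, as the retraction shows.

Latin retracts allow a wADF to enforce equations. Let $U=e(V)$ have the Latin operation $\cdot$. Right division $x/b$ is an operation of $U$, since it amounts to multiplying $|U|!-1$ times by $b$ on the right. For $a,b\in U$, cancellation gives
\begin{equation}\label{eq:test}
y=(e(y)\cdot a)/b\ \text{ has a solution }y\in V\quad\text{iff}\quad a=b.
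\end{equation}

We will twice use a standard normalization. Let $f$ be a binary operation such that $\sigma=f(\cdot,a)$ and $\tau=f(a,\cdot)$ are permutations. Then the operation
\begin{equation}\label{eq:loop}
x\oplus y=f(\sigma^{-1}x,\tau^{-1}y)
\end{equation}
has the neutral element $0=f(a,a)$.

\begin{theorem}\label{thm:lift}
Let $\bV$ be Taylor and let $V/\rho$ be affine. If a polynomial map $F:V^n\to V^n$ fixes a tuple modulo $\rho$, then it has a fixpoint that is coordinatewise $\rho$-equivalent to this tuple.
\end{theorem}
\begin{proof}
Let $X$ be the product of the $\rho$-classes of the entries of the tuple. It has a mean, and $F(X)\subseteq X$. Suppose that $F$ has no fixpoint in $X$. We construct a Latin retract with two distinct $\rho$-equivalent elements, which is impossible.

Take $e=\iota q$ from Lemma~\ref{l:proj}. Then $e(V^n)\cap X=e(X)$ has a rich quotient. Choose a minimal retract $U\subseteq e(V^n)$ of $V^n$ such that $N=U\cap X$ has a rich quotient $Q$. Minimality has the following consequence.
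\begin{itemize}
\item[$(*)$] If $g$ is a unary operation of $U$, $g(N)\subseteq N$, and $g^\omega$ is not constant on $Q$, then $g$ permutes $U$.
\end{itemize}
Indeed, $g^\omega(U)$ is a retract of $V^n$, and $g^\omega(U)\cap X=g^\omega(N)$ has a rich quotient by Lemma~\ref{l:basic}(1). So $g^\omega(U)=U$.

The retract $U$ has a mean, which preserves the $\rho$-class $N$. Hence some operation $f$ of $N$ is Latin on $Q$. Composing with the retraction onto $U$, we extend $f$ to an operation of $U$. Fix $a\in N$. By $(*)$, the maps $f(\cdot,a)$ and $f(a,\cdot)$ permute $U$, and therefore also $N$. So \eqref{eq:loop} defines an operation $\oplus$ of $U$ that preserves $N$, is Latin on $Q$, and has a neutral element $0\in N$.

Let $G=V/\rho$, and take the class of $0$ as the origin of $G^n$. Modulo $\rho$, the operation $\oplus$ is affine and has a neutral element at the origin. Hence it agrees with the addition of $G^n$ on the classes of elements of $U$.

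We show that $g(x)=x\oplus u$ permutes $U$ for every $u\in U$. For $u\in N$ this follows from $(*)$. Let $u\notin N$ and $r=g^\omega$. Modulo $\rho$, the map $r$ is both a translation and a retraction, hence the identity. In particular $r(N)\subseteq N$. Suppose that $r$ is constant on $Q$, and put
\[
h(x)=(\cdots((x\oplus r(x))\oplus r(x))\cdots)\oplus r(x),
\]
with $|G|-1$ occurrences of $r(x)$. Modulo $\rho$ we have $h(x)=|G|\,x=0$, so $h(U)\subseteq N$. On $Q$, the map $h$ is a composite of permutations. By $(*)$ it permutes $U$, contradicting $u\notin N$. Thus $r$ is not constant on $Q$. By $(*)$, $r$ permutes $U$, and so does $g$. The same argument applies to $u\oplus x$. So $\oplus$ is Latin on $U$.

Finally, $\iota q$ is the identity on $U$. If $e_U$ is a retraction onto $U$, then $qe_U\iota$ is a retraction of $V$ onto $q(U)$, and $q(\iota x\oplus\iota y)$ is Latin on $q(U)$. The subset $q(N)$ has at least two elements and lies in one $\rho$-class. This is the desired contradiction.
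\end{proof}

\begin{corollary}\label{cor:latin}
A Taylor structure has a liar if and only if it has a Latin retract.
\end{corollary}
\begin{proof}
A Latin retract gives a liar by \eqref{eq:test} with $a\neq b$. If there is none, then $V/\rho$ has one element and Theorem~\ref{thm:lift} applies to every polynomial map.
\end{proof}

The next result will give hardness whenever Theorem~\ref{thm:lift} does not apply.

\begin{proposition}\label{p:commute}
If some Taylor function on $V/\rho$ commutes with all polynomials of $V/\rho$, then $V/\rho$ is affine.
\end{proposition}
\begin{proof}
By Fact~\ref{f:cyclic}, some mean $w$ of arity $k\geq3$ commutes with these polynomials. Each Latin retract $U$ embeds into $V/\rho$ as the range of a polynomial, so it is closed under $w$. By \eqref{eq:loop}, it has a Latin operation $\oplus$ with a neutral element $0$. Put $r(x)=w(x,0,\dots,0)$. As $w$ is a mean that commutes with $\oplus$, the map $r$ is an endomorphism of $(U,\oplus)$ and
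\[
w(x_1,\dots,x_k)=r(x_1)\oplus\dots\oplus r(x_k)
\]
for every order and bracketing of the right-hand side. Idempotence shows that $r$ is injective, hence bijective. Since $k\geq3$, it follows that $\oplus$ is commutative and associative. So $(U,\oplus)$ is an abelian group on which $w$ is affine.

The unary polynomials with range in a Latin retract jointly embed $V/\rho$ into a finite product of these groups, and the embedding commutes with $w$. By Lemma~\ref{l:basic}(2), some $m$ in the clone generated by $w$ acts on this product as $x-y+z$. The image of $V/\rho$ is therefore a coset. So $V/\rho$ has an abelian group structure with $m(x,y,z)=x-y+z$. Every polynomial commutes with $m$ and is thus affine.
\end{proof}

\section{Valuation Structures with Conjunction and Disjunction}\label{sec:lattice}

Most multi-valued logics have an associative, commutative and idempotent conjunction. For these, a liar brings all of classical logic with it.

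\begin{proposition}\label{p:bool}
If $\bV$ has a semilattice polynomial $\wedge$ and a liar, then $V$ has a two-element retract on which every Boolean function is an operation.
\end{proposition}
\begin{proof}
By Lemma~\ref{l:proj}, some retract $U=e(V)$ has a rich quotient $Q$. Choose $U$ minimal. The mean $e(x_1\wedge\dots\wedge x_{|Q|})$ and Lemma~\ref{l:basic}(2) show that $Q$ is not affine, so it is full. Some unary operation $g$ induces a retraction of $Q$ onto two elements. Minimality, applied to $g^\omega(U)$, gives $|Q|=2$. In the same way, every unary operation that is not constant on $Q$ permutes $U$.

Let $U_1$ be one of the two classes, and let $f$ induce conjunction on $Q$ with $U_1$ as ``true''. Let $f'(x,y)$ be the result of applying $f(x,\cdot)$ to $y$ exactly $|U|!$ times. Then $f'$ also induces conjunction. For $x\in U_1$ the map $f(x,\cdot)$ is a permutation, so $f'(x,y)=y$. For $y\in U_1$ the map $f'(\cdot,y)$ is therefore constant on $U_1$, and it is also a permutation. Thus $|U_1|=1$. The same holds for the other class.
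\end{proof}

For the rest of this section, $\bV$ is \emph{lattice-based}: its connectives include the operations $\wedge,\vee$ of a lattice, which need not be distributive. We write $\med(x,y,z)=(x\wedge y)\vee(y\wedge z)\vee(z\wedge x)$. The \emph{diagonal} of a polynomial $f$ is $x\mapsto f(x,\dots,x)$. Consider two conditions:
\begin{itemize}
\item[(R)] every polynomial has the same range as its diagonal;
\item[(C)] every polynomial with a constant diagonal is constant.
\end{itemize}
Clearly (R) implies (C). If (R) holds for binary polynomials, then it holds for all, as one sees by identifying one further variable at a time.

Let $U=\{c,d\}$ be a \emph{cover}, that is, $c<d$ with nothing in between. It is a retract via $e_U(x)=(x\wedge d)\vee c$. A \emph{$U$-test} is a unary polynomial with range in $U$. Tests separate the elements of $V$: if $b\not\leq a$, take a cover $U=\{c,b\}$ with $a\wedge b\leq c<b$ and use $e_U$. Write $a\sqsubseteq_U b$ if $p(a)\leq p(b)$ for all $U$-tests $p$. Every polynomial is monotone for this preorder, so the associated equivalence $\sim_U$ is a congruence. A \emph{conflict} is a pair of non-constant $U$-tests whose meet is constantly $c$ or whose join is constantly $d$.

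\begin{lemma}\label{l:conflict}
Condition {\rm(C)} holds if and only if there is no conflict. In that case each preorder $\sqsubseteq_U$ has a least element $\bot_U$ and a greatest element $\top_U$.
\end{lemma}
\begin{proof}
For a conflict $p,q$, one of $p(y)\wedge q(z)$ and $p(y)\vee q(z)$ violates (C). Suppose there is no conflict. Then the non-constant $U$-tests are closed under meets, so they all take the value $d$ at some point $\top_U$. Dually we get $\bot_U$. For a polynomial $f$ and a $U$-test $p$, every value of $p\circ f$ lies between $pf(\bot_U,\dots,\bot_U)$ and $pf(\top_U,\dots,\top_U)$. If $f$ has a constant diagonal, then $p\circ f$ is constant for every test $p$, and so $f$ is constant.
\end{proof}

\begin{lemma}\label{l:retr}
Assume {\rm(C)}. For every wADF $D$ there is a polynomial map $H:V^n\to V^n$ whose range is the set of models of $D$. For fixed $\bV$, the value $H(x)$ can be computed from $D$ and $x$ in polynomial time.
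\end{lemma}
\begin{proof}
Let $F=F_D$ and $l=n|V|$. For a cover $U$, put $G_U(x)=\med(x,F(x),\top_U)$ coordinatewise, and $H_U=F^l\circ G_U^l$. Monotonicity gives $x=\med(x,Fx,x)\sqsubseteq_U G_U(x)$, and likewise $F(x)\sqsubseteq_U G_U(x)$. So the iterates of $G_U$ ascend, and $y=G_U^l(x)$ satisfies $G_U(y)\sim_U y$. Hence $F(y)\sqsubseteq_U y$. The iterates of $F$ then descend from $y$, and $H_U(x)$ is fixed by $F$ modulo $\sim_U$.

If $x$ is fixed by $F$ modulo some congruence, then $F$ and $G_U$ both preserve the class of $x$. So $H_U(x)$ lies in that class and is still fixed modulo that congruence. Let $H$ be the composite of all $H_U$. Its values are fixed modulo every $\sim_U$, hence they are models. Taking equality as the congruence shows that $H$ fixes each model.
\end{proof}

In particular, (C) excludes liars. Every lattice-based structure therefore has exactly one of the following types.

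\begin{definition}
A lattice-based structure has \emph{type I} if it satisfies (R), \emph{type II} if it satisfies (C) but not (R), \emph{type III} if it has no liar and violates (C), and \emph{type IV} if it has a liar.
\end{definition}

The type depends only on the unary and binary polynomials, so it can be computed from the truth tables.

\begin{example}
A distributive lattice without further connectives has type I. Indeed, $f(\bar a)=b$ implies $f(b,\dots,b)=b$, as one checks in each two-element homomorphic image.

Belnap's four-valued logic has type II. Its connectives are monotone for the knowledge order, which has a least and a greatest element, so (C) holds. The formula $y\wedge\neg z$ takes the value ``true only'', while $x\wedge\neg x$ does not.

Now consider $W_m=\{0,\frac1{m-1},\dots,1\}$ with $\min$, $\max$ and $1-x$. For even $m$, negation is a liar and the type is IV. For odd $m$, the connectives are monotone for the order that ascends from $\frac12$ towards both $0$ and $1$. Iterating a unary polynomial from $\frac12$ thus reaches a fixpoint. The formula $(y\wedge\neg z)\vee\frac12$ violates (C), so the type is III.\hfill$\diamond$
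\end{example}

\section{Computational Complexity}\label{sec:complexity}

In this section $\bV$ is fixed, the ordering is flat, and the input wADF is given by its formulas. We first classify the existence of models.

\begin{theorem}\label{thm:models}
Let $\bV$ be a Taylor structure with the flat ordering.
\begin{enumerate}
\item If $V/\rho$ has one element, then every wADF over $\bV$ has a model.
\item If $V/\rho$ is affine and has more than one element, then some wADFs have no model, and existence of models is decidable in polynomial time.
\item If $V/\rho$ is not affine, then existence of models is \NP-complete.
\end{enumerate}
The case that applies can be computed from the truth tables.
\end{theorem}
\begin{proof}
Let $V/\rho$ be affine. By Theorem~\ref{thm:lift}, $D$ has a model iff $x=F_D(x)$ is solvable modulo $\rho$. This is a linear system over a fixed finite abelian group, and can be set up and solved in polynomial time. Together with Corollary~\ref{cor:latin}, this proves (1) and (2).

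For (3), membership in \NP{} is clear. By Proposition~\ref{p:commute} and Fact~\ref{f:lz}, it suffices to reduce from solvability of systems of polynomial equations over $V/\rho$. Replace the constants of such a system by representatives in $V$. Each unknown $x$ becomes a statement with $\varphi_x=x$. For each equation $\alpha=\beta$, each Latin retract $U=e(V)$ and each unary polynomial $p$ with range in $U$, add a new statement $y$ with
\[
\varphi_y=(e(y)\cdot p(\alpha))/p(\beta).
\]
There are constantly many pairs $(U,p)$. By \eqref{eq:test} and the definition of $\rho$, an assignment to the unknowns extends to a model iff it satisfies all equations modulo $\rho$.

Finally, $\rho$ is determined by the finitely many unary and binary polynomials, and it suffices to test affineness on the connectives.
\end{proof}

We next consider the four problems studied in \cite{wADF}.
\begin{itemize}
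\item \textsc{Ver}: is a given interpretation admissible?
\item \textsc{Cred}: does some admissible interpretation assign a given $a\in V$ to a given statement?
\item \textsc{Skept}: do all preferred interpretations assign a given $a\in V$ to a given statement?
\item \textsc{Stable}: given $W\subseteq V$, is there a $W$-stable model?
\end{itemize}
They lie in \coNP, $\Sp$, $\Pp$ and $\Sp$, respectively \cite[Section~6]{wADF}. For standard ADFs, with $W$ consisting of the value false, they are complete for these classes \cite{BESWW,SW}.

\begin{theorem}\label{thm:gap}
Let $\bV$ have a semilattice polynomial and the flat ordering. If $\bV$ has a liar, then the four problems are complete for \coNP, $\Sp$, $\Pp$ and $\Sp$, respectively. Otherwise \textsc{Cred} is in \NP{} and \textsc{Skept} is in \coNP.
\end{theorem}
\begin{proof}
Without a liar, Theorem~\ref{thm:liar} turns \textsc{Cred} and \textsc{Skept} into questions about models, which can be guessed and checked.

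With a liar, take the retract $U=e(V)$ of Proposition~\ref{p:bool} and identify it with the classical truth values. Given a standard ADF, rewrite its formulas to have logarithmic depth \cite{Spira}. Replace each atom $x$ by $e(x)$, and each Boolean connective by a fixed formula that defines it on $U$. The result has polynomial size. All acceptance conditions now take values in $U$, so admissible interpretations take values in $U\cup\{\tvu\}$. On such interpretations the characteristic operator is that of the given ADF, because $e$ maps $V$ onto $U$. The same holds for reducts. So all four problems are preserved.
\end{proof}

For lattice-based structures we can resolve the remaining cases as well.

\begin{theorem}\label{thm:table}
For a lattice-based structure with the flat ordering, the complexity of the four problems is as follows, where ``-c'' stands for ``-complete''.
\begin{center}\upshape
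\begin{tabular}{c|cccc}
type & \textsc{Ver} & \textsc{Cred} & \textsc{Skept} & \textsc{Stable}\\\hline
I & in \Ptime & in \Ptime & in \Ptime & in \Ptime{} if $|V|=2$, else \NP-c\\
II & in \Ptime & \NP-c & in \Ptime & \NP-c\\
III & \coNP-c & \NP-c & \coNP-c & $\Sp$-c\\
IV & \coNP-c & $\Sp$-c & $\Pp$-c & $\Sp$-c
\end{tabular}
\end{center}
\end{theorem}
\begin{proof}
Type IV is covered by Theorem~\ref{thm:gap}. So assume that there is no liar. Then preferred interpretations are models, \textsc{Cred} is in \NP, and \textsc{Skept} is in \coNP. We call a statement $x$ \emph{free} if $\varphi_x=x$.

\smallskip\noindent\emph{Upper bounds for types I and II.}
Under (C), we can test whether a formula is constant by evaluating its diagonal. So $\Gamma_D$ is computable in polynomial time, and so is the grounded interpretation, which is reached after at most $n$ steps. This puts \textsc{Ver} in \Ptime{} and \textsc{Stable} in \NP. The values of a statement $s$ in models form the range of the coordinate $H_s$ of the map in Lemma~\ref{l:retr}. Evaluating the diagonal of $H_s$ decides \textsc{Skept} under (C), and \textsc{Cred} under (R).

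If $|V|=2$, all connectives are monotone, since otherwise negation would be a polynomial. So the type is I. If $W$ contains the bottom element, then the least fixpoint of $F_D$ is $W$-stable, by induction on the iteration that computes it. The case of the top element is dual. For $W=\emptyset$ we check whether the grounded interpretation avoids $\tvu$.

\smallskip\noindent\emph{\textsc{Stable} is \NP-hard if $|V|\geq3$.}
Satisfiability is \NP-complete for CNFs in which each clause is entirely positive or entirely negative \cite{GJ}. We may assume that both kinds occur. For such a CNF, put
\begin{equation}\label{eq:yz}
Y=\bigwedge_{K\text{ positive}}\ \bigvee_{x\in K}x,\qquad
Z=\bigvee_{K\text{ negative}}\ \bigwedge_{\neg x\in K}x.
\end{equation}
An assignment satisfies the CNF iff it makes $Y$ true and $Z$ false. Let $W=\{0,1\}$ consist of the bounds of the lattice, and let $0<a<1$. Take a free statement for each variable, and four more statements with
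\[
\varphi_{z_1}=z_2\vee a\vee Y,\quad \varphi_{z_2}=z_1\wedge a,\quad
\varphi_{z_3}=z_4\wedge a\wedge Z,\quad \varphi_{z_4}=z_3\vee a.
\]
A free statement that remains in the reduct is undefined in its grounded interpretation. So stable models give free statements values in $W$. If $Y=1$, then $z_1=1$, and $z_2=a$ is derived in the reduct. If $Y=0$, a model must have $z_1=z_2=a$. Both statements then remain in the reduct with non-constant conditions, and stay undefined. The pair $z_3,z_4$ is dual. So a stable model exists iff the CNF is satisfiable.

\smallskip\noindent\emph{\textsc{Cred} is \NP-hard if {\rm(R)} fails.}
It suffices to build a formula that takes a certain value $a$ iff a CNF as above is satisfiable. We then make its atoms free, use it as the condition of one more statement, and ask for the value $a$.

Suppose first that the lattice is distributive. Take a binary polynomial $r$ with $r(b,c)=a$ such that its diagonal omits $a$. Put
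\[
x\sqcap y=\med(x,y,c),\qquad x\sqcup y=\med(x,y,b),\qquad \hat x=\med(x,b,c).
\]
On $\{b,c\}$, the first two act as conjunction and disjunction with $b$ as ``true''. Form $Y$ and $Z$ as in \eqref{eq:yz}, using $\sqcap$, $\sqcup$ and $\hat x$. Balanced bracketing keeps the size polynomial. Our formula is $r(Y,Y\sqcap Z)$. A satisfying assignment gives the value $r(b,c)=a$. If there is none, then $Y=Y\sqcap Z$ holds identically, so $a$ is not attained. It suffices to check this identity in each two-element homomorphic image of the lattice. If $b$ and $c$ have the same image, both sides equal that image. Otherwise the evaluation is Boolean, and $Y$ implies $Z$.

Suppose next that the lattice is not distributive. We claim that there are a cover $c<b$, a unary polynomial $g$ and an element $a$ with $g(c)<a<g(b)$. If no map $x\vee u$ or $x\wedge u$ provides these, then the lattice is upper and lower semimodular, hence modular. It then contains a cover-preserving diamond \cite{Graetzer}, say with bottom $c$ and atoms $b,b',b''$. The polynomial $g(x)=x\vee((x\vee b')\wedge b'')$ fixes $c$ and maps $b$ to the top of the diamond, which proves the claim. Now put $r(y,z)=(g(y)\wedge a)\vee g(z)$. Then $r(b,c)=a$, while $r(b,b)$ and $r(c,c)$ differ from $a$. The previous formula works with $\hat x=(x\wedge b)\vee c$, since $Y$ and $Z$ are now evaluated within $\{b,c\}$.

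\smallskip\noindent\emph{Lower bounds for type III.}
By Lemma~\ref{l:conflict} there is a conflict $p,q$ on a cover $c<d$. By duality, assume that $p\wedge q$ is constantly $c$. For an arbitrary CNF $\psi$, obtain $\psi^*$ by replacing the literals $x$ and $\neg x$ by $p(x)$ and $q(x)$. Then $\psi^*$ has values in $\{c,d\}$, and attains $d$ iff $\psi$ is satisfiable. Make the atoms free and add a statement $s$ with $\varphi_s=\psi^*$. The interpretation that maps $s$ to $c$ and all else to $\tvu$ is admissible iff $\psi$ is unsatisfiable. This is also the condition for all models to map $s$ to $c$. So \textsc{Ver} and \textsc{Skept} are \coNP-hard.

For \textsc{Stable}, we reduce from the $\Sp$-complete problem whether $\exists\bar x\,\forall\bar y\,\neg\psi(\bar x,\bar y)$ holds for a CNF $\psi$. There is $w_1\neq c$ with $p(w_1)=d$, since otherwise $p$ would swap $c$ and $d$ and be a liar. Likewise there is $w_2\neq c$ with $q(w_2)=d$. Put $W=\{w_1,w_2\}$. Make the statements $\bar x$ free. Give the statements $\bar y$, and two more statements $y',y''$, the condition $s$, and let
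\[
\varphi_s=\psi^*\wedge p(y')\wedge q(y'').
\]
Every model has $y'=y''$, so it maps $s,\bar y,y',y''$ to $c\notin W$. A stable model gives $\bar x$ values in $W$, and these encode a truth assignment. In the reduct, $\bar y,y',y''$ stay undefined as long as $s$ does. The condition of $s$ is constant iff $\psi(\bar x,\cdot)$ is unsatisfiable, and in that case all remaining statements are derived to be $c$. So a $W$-stable model exists iff the quantified formula is true.
\end{proof}

\section{Related Work and Conclusions}\label{sec:related}

For flat wADFs with constants, we have classified the existence of models over all finite Taylor structures, and the four reasoning problems of \cite{wADF} over all finite lattice-based structures. Within argumentation, the closest results are the upper bounds of \cite{wADF} and the analysis of standard ADFs by Strass and Wallner \cite{SW}. Bogaerts \cite{Bogaerts} revisits the semantics of wADFs by means of approximation fixpoint theory.

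Kosub \cite{Kosub} proves a dichotomy for the existence of fixpoints in Boolean networks. He also treats clones without constants and restrictions on the graph, which we do not. Mart\'inez Fern\'andez \cite{MF} solves the Gupta--Belnap problem for three-valued clones with constants. For posets, Larose and Z\'adori \cite{LZposets} show that a finite connected poset with a monotone Taylor operation has trivial homotopy groups, which yields the fixed point property. General systems of equations over finite algebras are constraint satisfaction problems \cite{LZ} and fall under the dichotomy of Bulatov \cite{Bulatov} and Zhuk \cite{Zhuk}. Single equations have been studied by Schwarz \cite{Schwarz} for lattices, where distributivity is the dividing line, and by Idziak and Krzaczkowski \cite{IK} for circuits over more general algebras. Our hardness proof for \textsc{Cred} follows the pattern of these results.

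Several of our techniques have known sources. The operation $t$ in Lemma~\ref{l:key} is a transitive operation in the sense of Barto and Kozik \cite{BK}. The use of Rosenberg's theorem and the absorption of centers follow Zhuk \cite{Zhuk}; see also \cite{BBBKZ}. Passing to minimal retracts and iterating polynomials, as in Theorem~\ref{thm:lift} and Proposition~\ref{p:bool}, is the method of tame congruence theory \cite{HM}. The calculation with a neutral element in Proposition~\ref{p:commute} goes back to Taylor \cite{Taylor}.

Our results differ from this earlier work in three respects.
\begin{enumerate}
\item They hold for any finite number of values, and the Taylor condition places no restriction on the remaining connectives.
\item They concern systems with exactly one defining equation per unknown, which behave differently from general systems. Over the two-element lattice, for instance, general systems are \NP-complete, while every wADF has a model. Theorem~\ref{thm:lift} provides the link between the two settings.
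\item For lattice-based structures they cover the semantics based on partial interpretations, up to the third level of the polynomial hierarchy.
\end{enumerate}

Two questions remain for future work. The first is a complexity classification for orderings that are not flat, where we have only Corollary~\ref{cor:order}. The second concerns the construction of models. In the tractable cases of Theorem~\ref{thm:models} we can decide whether a model exists, but the proof does not find one in polynomial time. Lemma~\ref{l:retr} does so for types I and II, and we do not know whether this is possible for every Taylor structure without a liar.

\end{document}
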